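# Sharp Thresholds for Estimating Delayed Effects in Dynamic Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic mediation analysis splits the carryover effect of a policy into a delayed direct effect and a delayed mediator effect. The split is defined through an interventional process that, in general, no policy generates. Existing guarantees assume that this process has a bounded density ratio and a bounded value function. We determine what can be estimated when mixing and overlap are assumed only for actual policies. The answer depends on the maximal correlation $\lambda$ between successive states and on the largest factor $\Gamma$ by which the action changes a mediator probability. For finite models, we obtain the exact minimax exponent and two explicit thresholds $\lambda_r<\lambda_c$. Below $\lambda_r$, the efficiency bounds of the delayed effects are uniformly bounded, and we attain them up to a sharp limit on the number of states. Between the thresholds, the efficiency bounds can be exponential in the number of states, and the minimax rate is a slower polynomial. Above $\lambda_c=\Gamma^{-(\Gamma-1)/(\Gamma+1)}$, no estimator is uniformly consistent, even though the two effects sum to zero in the hard examples. A single estimator attains the exponent in all three regimes.

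## 1. Introduction

In mobile health studies, treatments are delivered repeatedly and much of their effect arrives with a delay. A prompt sent today can change tonight's sleep, which can change mood over the following days. Ge et al. (2023) model such studies by a mediated Markov decision process (MMDP). They decompose the average treatment effect (ATE) into immediate direct and mediator effects (IDE and IME) and delayed direct and mediator effects (DDE and DME), and they give efficient estimators of all four. In their analysis of the Intern Health Study, the delayed components account for most of the ATE.

The delayed components rest on an assumption that the others do not need. To separate DDE from DME, one evaluates a process $G_0$ in which actions always follow the control policy while mediators are always drawn as under the target policy. Theorems 6.1 and 6.2 of Ge et al. place the stationary density ratio and the $Q$-function of $G_0$ in bounded classes. For an actual policy, such conditions can be examined by running it. One cannot run $G_0$ in this way, because a mediator such as sleep cannot be assigned.

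We ask how far these conditions on $G_0$ can be removed. There is reason for hope, since each transition probability of $G_0$ is within a constant factor of its counterpart under the control policy. However, these factors compound over an infinite horizon, and the answer depends on whether the state forgets its past quickly enough to offset them.

**Contributions.** First, we find the exact dimension-free integrability exponent of the density ratio of $G_0$. Second, we show that it determines the minimax rate. With $n$ observed transitions and $n^{\kappa+o(1)}$ states, the rate for DDE and DME is
$$n^{-\min\{1/2,\,(1-\kappa)\beta^*\}+o(1)},$$
where $\beta^*=\beta^*(\lambda,\Gamma)$ solves a one-step variational problem. Third, we find in closed form the thresholds at which root-$n$ estimation and consistency are lost. For $\Gamma=2$, they are $\lambda=1/2$ and $\lambda=2^{-1/3}$. Neither threshold affects ATE, IDE or IME. Lastly, in the interior of the root-$n$ regime we give an efficient estimator that needs no assumption on $G_0$ and no assumed rates for nuisance estimators.

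## 2. Related Work

Longitudinal mediation effects based on random mediator draws were developed by VanderWeele and Tchetgen Tchetgen (2017) and Zheng and van der Laan (2017). Ge et al. (2023) extend the latter definition to infinite horizons and derive the influence functions that we use. Luo et al. (2023) treat multivariate mediators under linear structural equations. These works do not determine when assumptions on actual policies suffice for the delayed effects.

Our work is also related to off-policy evaluation. Root-$n$ results there typically assume a bounded stationary density ratio (Kallus and Uehara, 2022; Liao et al., 2022), following Liu et al. (2018). The closest lower bounds are those of Hu and Wager (2023), who obtain polynomial minimax rates from a bounded policy ratio and mixing conditions that cover the target chain. Mehrabi and Wager (2024) allow the density ratio a polynomial tail. For average rewards, they assume that the target chain contracts in total variation. They also note that a queue with an increased arrival rate has an unbounded density ratio, and our hard examples refine this mechanism. We assume neither a tail bound nor mixing for the chain being evaluated. We derive both below $\lambda_c$ and show that estimation is impossible above it.

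Finally, our stability theorem is a perturbation bound for Markov chains. Classical bounds for entrywise relative perturbations deteriorate with the number of states (O'Cinneide, 1993; Solan and Vieille, 2003). For a reversible chain, Negrea and Rosenthal (2017) obtain a dimension-free $L^2$ bound when the operator norm of the perturbation is below the spectral gap. Section 4 compares this condition with ours. Our proof uses an inequality of the type introduced by Doeblin and Fortet (1937), the idea of bounding only the tail of a positive operator (Hino, 2000; Gong and Wu, 2006), and a weighted norm in the manner of Hairer and Mattingly (2011). The dependence of our lower bound on the number of states uses moment matching (Lepski et al., 1999), which Zeng et al. (2024) apply to treatment effects with discrete covariates.

## 3. Preliminaries

### 3.1. Data Generating Process

The state, action and mediator spaces are finite, and rewards lie in $[0,1]$. In state $S$, an action $A\sim\pi_b(\cdot|S)$ is taken and a mediator $M\sim p_m(\cdot|S,A)$ is drawn. The reward and next state $(R,S')$ are then drawn given $(S,A,M)$. We observe $N$ independent trajectories of $T$ transitions each, giving $n=NT$ tuples $O=(S,A,M,R,S')$. The target policy $\pi_e$ and control policy $\pi_0$ are given.

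For a function $y$ of $(R,S')$, let $\bar y(s,a,m)$ and $\bar y(s,a)$ be its conditional means. Let $q(m|s)=\sum_a\pi_e(a|s)p_m(m|s,a)$, and define
$$
\begin{aligned}
\mathcal K_x[y](s)&=\sum_a\pi_x(a|s)\,\bar y(s,a),\qquad x\in\{b,e,0\},\\
\mathcal K_G[y](s)&=\sum_{a,m}\pi_0(a|s)\,q(m|s)\,\bar y(s,a,m).
\end{aligned}\tag{1}
$$
Each index $x$ has a transition matrix $K_xf=\mathcal K_x[f(S')]$ and a reward vector $r_x=\mathcal K_x[R]$. In particular, $K_G$ is the transition matrix of $G_0$. Let $\mu_x$ be the stationary distribution of $K_x$, and put $\omega_x=\mu_x/\mu_b$.

The *maximal correlation* of a transition matrix $P$ with stationary distribution $\mu$ is the smallest $\lambda$ such that $\mathrm{Var}_\mu(Pf)\le\lambda^2\mathrm{Var}_\mu(f)$ for all $f$. Fix $\lambda\in(0,1)$, $\Gamma>1$ and $0<\epsilon\le1/(1+\Gamma)$.

**Assumption 1 (Positivity).** $\pi_b\ge\epsilon$ and $p_m\ge\epsilon$.

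**Assumption 2 (Mixing and Overlap of Policies).** The matrices $K_b,K_e,K_0$ are irreducible with maximal correlation at most $\lambda$. The ratios $\omega_e,\omega_0$ lie in $[\epsilon,1/\epsilon]$. Each trajectory starts from $\mu_b$.

**Assumption 3 (Mediator Ratio).** $p_m(m|s,a)\le\Gamma\,p_m(m|s,a')$ for all $s,m,a,a'$.

Assumption 3 gives $\Gamma^{-1}K_0\le K_G\le\Gamma K_0$ entrywise, so $K_G$ is irreducible and $\mu_G$ is well defined.

### 3.2. Problem Formulation

Write $\eta_{xz}=\mu_x(r_z)$. The effects of Ge et al. are
$$
\mathrm{IDE}=\eta_{ee}-\eta_{eG},\quad
\mathrm{IME}=\eta_{eG}-\eta_{e0},\quad
\mathrm{DDE}=\eta_{e0}-\eta_{G0},\quad
\mathrm{DME}=\eta_{G0}-\eta_{00}.
$$
Their sum is the ATE, and $\mathrm{DTE}=\mathrm{DDE}+\mathrm{DME}$ is the delayed treatment effect.

Let $\mathcal P_d$ be the class of models, together with their policies, that have at most $d$ states and satisfy Assumptions 1–3. For an effect $X$, we study
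$$\mathcal R(X)=\inf_{\tilde X}\sup_{\mathcal P_d}\mathbb E|\tilde X-X|.$$
Asymptotic statements refer to any sequence $(N,T,d)$ with
$$n\to\infty,\qquad d/\log n\to\infty,\qquad \log d/\log n\to\kappa\in[0,1).\tag{2}$$
Either $N$ or $T$ may stay bounded. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on $\lambda,\Gamma,\epsilon$ and on fixed exponents, but not on $N,T,d$ or the model.

## 4. Stability of the Interventional Process

We first define the exponent. Call a pair $(\varrho,Z)$ of finitely valued random variables *admissible* if $\Gamma^{-1}\le\varrho\le\Gamma$, $\mathbb E\varrho=1$ and $Z\ge0$. For $\beta\in(0,1)$, let
$$
\Phi(\beta)=\sup\big\{\mathbb E[\varrho Z^{2\beta}]:\ (\varrho,Z)\text{ admissible},\ \mathbb EZ\le\lambda,\ \mathbb EZ^2\le1\big\}.\tag{3}
$$
Set $\beta^*=\sup\{\beta\in(0,1):\Phi(\beta)<1\}$, with $\sup\emptyset=0$.

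Here $\varrho$ represents the mediator ratio, and $Z^2$ is the factor by which the next state is rarer than the current one. The constraint on $\mathbb EZ^2$ reflects stationarity, and the constraint on $\mathbb EZ$ reflects mixing. Define
$$
\chi^2=\frac{(\Gamma-1)^2}{\Gamma},\qquad
\lambda_r=\max\Big\{\frac1\Gamma,\ \frac{1-\chi^2}{1+\chi^2}\Big\},\qquad
\lambda_c=\Gamma^{-(\Gamma-1)/(\Gamma+1)}.
$$

**Proposition 4.1 (Thresholds).** *We have $\beta^*<1$. Moreover, $\Phi<1$ on $(0,\beta^*)$ and $\Phi>1$ on $(\beta^*,1)$, and:*

1. *$\beta^*>0$ if and only if $\lambda<\lambda_c$;*
2. *$\beta^*-1/2$ has the same sign as $\lambda_r-\lambda$.*

The proof is in Appendix A. The quantities $\chi^2$ and $\log(1/\lambda_c)$ are the largest chi-square and Kullback–Leibler divergences between mediator distributions that Assumption 3 permits.

For a signed measure $\alpha$ and a reference distribution $\mu$, write $[\alpha]_p=\|\alpha/\mu\|_{L^p(\mu)}$.

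**Theorem 4.2 (Stability).** *Consider an irreducible finite transition matrix $P$ with stationary distribution $\mu$ and maximal correlation at most $\lambda$. Let $K$ be a transition matrix with $\Gamma^{-1}P\le K\le\Gamma P$ and stationary distribution $\nu$. Let $\beta\in(0,1)$ and $p=1/(1-\beta)$.*

1. *If $\beta<\beta^*$, then $[\nu]_p\le C$, and $[\alpha K^t]_p\le Ce^{-ct}[\alpha]_p$ for every $\alpha$ of total mass zero and every $t\ge0$.*
2. *If $\beta>\beta^*$, then for every large $L$ there is such a pair $(P,K)$ on $L+1$ states with $[\nu]_p\ge e^{cL}$.*

The proof is in Appendix B. For comparison, the entrywise condition gives $\|K-P\|_{L^2\to L^2}\le\chi$, so the condition of Negrea and Rosenthal (2017) is guaranteed when $\chi<1-\lambda$. Theorem 4.2 gives an $L^2$ bound throughout the larger range $\chi<\sqrt{(1-\lambda)/(1+\lambda)}$, without reversibility. Apart from its boundary, this range is exact when $\Gamma\le(1+\sqrt5)/2$.

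## 5. Dynamic Treatment Effects Evaluation

### 5.1. Influence Functions

Let $\bar y(s,\pi_0,m)=\sum_a\pi_0(a|s)\bar y(s,a,m)$. Define
$$
\begin{aligned}
\phi_x[y]&=\frac{\pi_x(A|S)}{\pi_b(A|S)}\{y-\bar y(S,A)\},\qquad x\in\{e,0\},\\
\phi_G[y]&=\frac{\pi_0(A|S)\,q(M|S)}{\pi_b(A|S)\,p_m(M|S,A)}\{y-\bar y(S,A,M)\}\\
&\quad+\frac{\pi_e(A|S)}{\pi_b(A|S)}\big\{\bar y(S,\pi_0,M)-\mathbb E[\bar y(S,\pi_0,M)\mid S,A]\big\}.
\end{aligned}
$$
In our notation, the efficient influence function of $\eta_{xz}$ derived by Ge et al. (2023, Section 5.3) is
$$
I_{xz}=\omega_x(S)\big\{\phi_x[V_{xz}(S')]+\phi_z[R]\big\},\qquad
V_{xz}=\sum_{t\ge0}(K_x^tr_z-\eta_{xz}).
$$
Taking differences gives the influence function $I_X$ of each effect. Its efficiency bound per transition is $\sigma_X^2=\mathbb EI_X^2$.

### 5.2. A Cyclic Plug-in Estimator

We modify the tabular plug-in estimator (see, e.g., Yin and Wang, 2020) so that each step of the chain is estimated from a separate fold.

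Let $H=\lceil\log^2n\rceil$. List the tuples trajectory by trajectory, in time order. Form $H+2$ consecutive blocks of length $\lfloor n/(H+2)\rfloor$ and discard the last $H$ tuples of each. This leaves folds $0,\dots,H+1$ of a common size $n_0$.

In fold $j$, let $\hat\mu^{(j)}$ be the empirical distribution of $S$. Let $\hat{\mathcal K}^{(j)}_x$ be (1) with empirical conditional probabilities and means. If some cell $(s,a,m)$ is empty, set $\hat{\mathcal K}_x^{(j)}[y](s)=0$ at that state. This defines $\hat K^{(j)}_x$ and $\hat r^{(j)}_z$. Put
$$\hat\eta^\circ_{xz}=\hat\mu^{(0)}\hat K_x^{(1)}\cdots\hat K_x^{(H)}\hat r_z^{(H+1)}.$$
The estimator $\hat\eta_{xz}$ averages this quantity over the $H+2$ cyclic relabelings of the folds. Taking differences gives $\hat X$. The procedure does not use $\lambda,\Gamma,\epsilon$ or $\pi_b$.

## 6. Statistical Guarantees

**Theorem 6.1 (Minimax Rate).** *Under (2):*

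1. *For $X\in\{\mathrm{DDE},\mathrm{DME}\}$,*
$$\mathcal R(X)=n^{-\min\{1/2,\,(1-\kappa)\beta^*\}+o(1)},$$
*and $\hat X$ attains this rate.*
2. *For $X\in\{\mathrm{ATE},\mathrm{IDE},\mathrm{IME},\mathrm{DTE}\}$, the worst-case risk of $\hat X$ is at most $n^{-\min\{1/2,\,1-\kappa\}+o(1)}$, for every $\lambda$ and $\Gamma$.*

**Theorem 6.2 (Efficiency).** *Let $X\in\{\mathrm{DDE},\mathrm{DME}\}$.*

1. *If $\lambda<\lambda_r$, then $\sigma_X^2\le C$ on every $\mathcal P_d$. If also (2) holds with $\kappa<1-1/(2\beta^*)$, then $\mathcal R(X)\asymp n^{-1/2}$ and*
$$\sup_{\mathcal P_d}\mathbb E\Big|\hat X-X-\frac1n\sum_{i,t}I_X(O_{i,t})\Big|=o(n^{-1/2}).\tag{4}$$
2. *If $\lambda>\lambda_r$, then $\sup_{\mathcal P_d}\sigma_X^2\ge e^{cd}$ for all large $d$.*

*For ATE, IDE, IME and DTE, (4) holds for every $\lambda$ and $\Gamma$ whenever $\kappa<1/2$.*

By Theorem 6.1, the limit $1-1/(2\beta^*)$ on $\kappa$ cannot be raised.

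**Theorem 6.3 (Impossibility).** *Let $X\in\{\mathrm{DDE},\mathrm{DME}\}$ and $\lambda>\lambda_c$. For all $N,T$ and $d\ge2$,*
$$\mathcal R(X)\ge\frac12-C\,\frac{\log(nd)}{d}.$$
*Under (2), $\mathcal R(X)\to1/2$.*

The limiting risk $1/2$ is attained by simply guessing $\eta_{G0}=1/2$. To reach any fixed smaller risk, the number of observations must be exponential in the number of states.

All the lower bounds are proved in randomized trials with binary actions and mediators and with $\pi_b=1/2$. In these trials every policy produces the same law for the state and reward process, and $\mathrm{ATE}=\mathrm{IDE}=\mathrm{IME}=\mathrm{DTE}=0$. The bounds do not contradict Ge et al., whose constants may depend on $G_0$. They show that this dependence is unavoidable above $\lambda_r$.

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

## 7. Numerical Examples

The values in this section are calculated from the formulas above. Table 1 shows that a moderate effect on the mediator is enough to cross both thresholds when the state is persistent.

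| $\Gamma$ | 1.2 | 1.5 | 2 | 3 |
|---|---|---|---|---|
| $\lambda_r$ | 0.935 | 0.714 | 0.500 | 0.333 |
| $\lambda_c$ | 0.984 | 0.922 | 0.794 | 0.577 |

*Table 1. Thresholds for root-$n$ estimation and for consistency.*

### 7.1. Toy Example I

Let $\Gamma=2$ and let the state be a level on a ladder. The mediator equals one with probability $1/3$ under control and $2/3$ under treatment. Under control, the level rises by one if $M=1$ and falls by one otherwise. Under treatment, it rises with probability $1/3$ and falls otherwise, regardless of $M$.

Every policy then drifts down, while $G_0$ drifts up to levels that the data almost never visit. With the boundary rule of Appendix B, this example fits any $\lambda>2\sqrt2/3\approx0.943$. Optimizing the two step lengths lowers this value to $\lambda_c\approx0.794$, and Theorem 6.1 shows that no construction can go lower.

### 7.2. Toy Example II

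Let $\Gamma=3$ and $\lambda=3/7$. Cauchy–Schwarz gives $\Phi(1/4)\le\{\lambda(1+\chi^2)\}^{1/2}=1$. Equality is attained by the feasible pair that equals $(3,81/49)$ with probability $1/4$ and $(1/3,1/49)$ otherwise. Hence $\beta^*=1/4$. With $d=\lceil\log^2n\rceil$ states, DDE and DME have minimax rate $n^{-1/4+o(1)}$, while their sum is estimated efficiently at rate $n^{-1/2}$.

## 8. Conclusion

For finite models, we have determined how far the conditions on the interventional process can be replaced by conditions on actual policies. They can be dropped without losing efficiency below $\lambda_r$, provided the state space is not too large. Dropping them costs a polynomial factor between $\lambda_r$ and $\lambda_c$, and rules out uniform consistency above $\lambda_c$.

Some questions remain. First, the polynomial rates outside the efficient regime are determined only up to $n^{o(1)}$. At $\lambda=\lambda_c$, we show only that no polynomial rate is possible. Second, continuous state spaces would require an estimator based on function approximation.

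## A. Proof of Proposition 4.1

We first reduce to a binary mediator. Given an admissible pair, draw $M\in\{0,1\}$ with
$$\Pr(M=1\mid\varrho,Z)=\frac{\varrho-\Gamma^{-1}}{\Gamma-\Gamma^{-1}},$$
and let $\varrho_*=\Gamma^{2M-1}$. Then $\mathbb E[\varrho_*\mid\varrho,Z]=\varrho$, so we may take $\varrho=\varrho_*$ in (3). Direct calculation gives
$$\Pr(M=1)=\frac1{1+\Gamma},\qquad \mathbb E\varrho_*^2=1+\chi^2,\qquad \mathbb E[\varrho_*\log\varrho_*]=-\log\lambda_c.$$
Part I establishes the shape of $\Phi$. Parts II and III locate the two thresholds.

**Part I.** Let $0<\beta_1<\beta<1$. By Bernoulli's inequality,
$$z^{2\beta}-1-(\beta/\beta_1)(z^{2\beta_1}-1)\ge0,$$
with equality only at $z=1$. The left side is therefore bounded away from zero on $[0,\sqrt\lambda]$. Every feasible $Z$ lies in this interval with probability at least $1-\sqrt\lambda$. Multiplying by $\varrho\ge1/\Gamma$ and taking expectations and suprema shows that $\{\Phi(\beta)-1\}/\beta$ is strictly increasing. This gives the stated signs of $\Phi-1$. Also, $\Phi\le\Gamma$ and $\Phi$ is a supremum of convex functions, so it is continuous on $(0,1)$.

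For large $z$, let $Z=z\mathbf 1_E$, where $E\subset\{M=1\}$ has probability $z^{-2}$. This is feasible and gives $\Phi(\beta)\ge\Gamma z^{2\beta-2}$, which exceeds one for $\beta$ near one. Hence $\beta^*<1$.

**Part II.** For $\beta<1/2$, Hölder's inequality gives
$$\Phi(\beta)\le\lambda^{2\beta}\big(\mathbb E\varrho_*^{1/(1-2\beta)}\big)^{1-2\beta}=\exp\{2\beta\log(\lambda/\lambda_c)+O(\beta^2)\}.$$
Thus $\beta^*>0$ when $\lambda<\lambda_c$.

For the converse, let $Z_c=\lambda_c\varrho_*$. We claim that
$$\mathbb EZ_c=\lambda_c,\qquad \mathbb E[\varrho_*\log Z_c]=0,\qquad \mathbb EZ_c^2<1.\tag{5}$$
Only the last statement needs proof. With $\Gamma=e^{2x}$, it reads $\log(1+4\sinh^2x)<4x\tanh x$. Both sides vanish at zero. For $x>0$ and $t=\tanh x\le x$, their derivatives satisfy
$$\frac{8t}{1+3t^2}<4t(2-t^2)\le4t+4x(1-t^2).$$
This proves (5). If $\lambda\ge\lambda_c$, then $Z_c$ is feasible, and Jensen's inequality gives $\mathbb E[\varrho_*Z_c^{2\beta}]\ge1$ for all $\beta$. Hence $\beta^*=0$.

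**Part III.** For feasible $Z$ with mean $u\le\lambda$, Cauchy–Schwarz and $\varrho_*\le\Gamma$ give
$$\mathbb E[\varrho_*Z]\le\min\{\Gamma u,\ u+\chi\sqrt{1-u^2}\}.$$
The second expression is below one exactly when $u<(1-\chi^2)/(1+\chi^2)$. So $\Phi(1/2)<1$ for $\lambda<\lambda_r$, and $\Phi(1/2)\le1$ for $\lambda=\lambda_r$.

If $\Gamma^2\ge\Gamma+1$, then $\lambda_r=1/\Gamma$, and we let $Z_r=(1+1/\Gamma)M$. Otherwise $\lambda_r=(1-\chi^2)/(1+\chi^2)$, and we let $Z_r=2\varrho_*/(1+\chi^2)-1$. In both cases,
$$Z_r\ge0,\qquad\mathbb EZ_r=\lambda_r,\qquad\mathbb EZ_r^2\le1,\qquad\mathbb E[\varrho_*Z_r]=1.$$
Thus $\Phi(1/2)=1$ at $\lambda=\lambda_r$. For $\lambda>\lambda_r$ and small $t>0$, the variable $(1-t)Z_r+t\varrho_*/\sqrt{1+\chi^2}$ is feasible and has objective $1-t+t\sqrt{1+\chi^2}>1$. Part I now gives the second claim. ∎

## B. Proof of Theorem 4.2

Parts I and II prove the first claim. Part III constructs the chains used in the lower bounds, and Part IV proves the second claim. Function norms are taken with respect to $\mu$.

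**Part I: a one-step inequality.** Suppose $\Phi(\beta)<1$. Mixtures of admissible pairs are admissible, so the triples $(\mathbb EZ,\mathbb EZ^2,\mathbb E[\varrho Z^{2\beta}])$ form a convex set. The choice $Z=0$ is strictly feasible in (3). Lagrange duality therefore gives $a_1,a_2\ge0$ such that every admissible pair satisfies
$$\mathbb E[\varrho Z^{2\beta}]\le\Phi(\beta)+a_1(\mathbb EZ-\lambda)+a_2(\mathbb EZ^2-1).\tag{6}$$
Let $h=1-\Phi(\beta)+a_1\lambda+a_2$, and choose $B\ge1$ with $h-a_1/B>a_1\lambda+a_2$.

Take $f\ge0$ with $\|f\|_{1/\beta}\le1$. Put $g=f^{1/(2\beta)}$ and $u=(Kf)^{1/(2\beta)}$, so that $\|g\|_2\le1$. At a state $s$ with $u(s)>0$, apply (6) with
$$S'\sim P(s,\cdot),\qquad\varrho=\frac{K(s,S')}{P(s,S')},\qquad Z=\frac{g(S')}{u(s)}.$$
The left side of (6) equals one, so
$$hu^2\le a_1u\,Pg+a_2P(g^2).$$
On $\{u>B\}$ we have $u\,Pg\le u|Pg-\mu(g)|+u^2/B$, because $\mu(g)\le1$. Integrating over this set and writing $v=u\mathbf 1\{u>B\}$ gives
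$$(h-a_1/B)\|v\|_2^2\le a_1\lambda\|v\|_2+a_2.$$
This rules out $\|v\|_2\ge1$. It follows that
$$\|v^{2\beta}\|_{1/\beta}=\|v\|_2^{2\beta}\le\theta:=\Big(\frac{a_1\lambda+a_2}{h-a_1/B}\Big)^\beta<1.$$
Since $Kf\le v^{2\beta}+B^{2\beta}$, duality yields $[\alpha K]_p\le\theta[\alpha]_p+B^{2\beta}[\alpha]_1$ for every signed measure $\alpha$. Iterating, and using $[\alpha K]_1\le[\alpha]_1$, we obtain
$$[\alpha K^t]_p\le\theta^t[\alpha]_p+B'[\alpha]_1,\qquad B'=\frac{B^{2\beta}}{1-\theta}.\tag{7}$$
Taking $\alpha=\nu$ and $t\to\infty$ gives $[\nu]_p\le B'$.

**Part II: mixing.** Let $\alpha$ have mass zero. If $|f|\le1$, then $P^kf-\mu(f)$ is bounded by two and has $L^1$ norm at most $\lambda^k$. Its $L^{1/\beta}$ norm is therefore at most $2\lambda^{k\beta}$, so $[\alpha P^k]_1\le2\lambda^{k\beta}[\alpha]_p$. Since $K^k\ge\Gamma^{-k}P^k$,
$$[\alpha K^k]_1\le(1-\Gamma^{-k})[\alpha]_1+2\Gamma^{-k}\lambda^{k\beta}[\alpha]_p.\tag{8}$$
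Fix $k$ with $4B'\lambda^{k\beta}+\theta^k\le1/2$. By (7) and (8), on measures of mass zero $K^k$ contracts the norm
$$[\alpha]_1+\frac{\Gamma^{-k}}{2B'}[\alpha]_p$$
by the factor $1-\Gamma^{-k}/2$. This norm is equivalent to $[\cdot]_p$ with dimension-free constants, and (7) controls the intermediate powers. The first claim follows.

**Part III: the ladder.** Suppose $(\varrho_*,Z)$ is admissible and, for some $\delta>0$,
$$\mathbb EZ<\lambda,\qquad\mathbb EZ^2<1,\qquad Z=e^{\delta\xi/2}\ \text{ with }\ \xi\in\mathbb Z\cup\{-\infty\}.\tag{9}$$
Any feasible $Z$ can be put in this form with an arbitrarily small relative change, by shrinking it slightly and rounding its positive values down.

The states are the levels $0,\dots,L$. For a small $\tau\in(0,1/2)$, set
$$\mu(j)=\tau(1-e^{-\delta})e^{-\delta(j-1)},\qquad 1\le j\le L,$$
and give the remaining mass $\mu(0)\ge1-\tau$ to level zero. From $j\ge1$, the chain $P$ moves to $j+\xi$ if this lies in $\{1,\dots,L\}$, and to zero otherwise. The resulting flow into a level $k\ge1$ satisfies
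$$F_k:=\sum_{j\ge1}\mu(j)P(j,k)\le\mu(k)\,\mathbb EZ^2.$$
Set $P(0,k)=\{\mu(k)-F_k\}/\mu(0)$. These numbers are positive and sum to less than one. Let $P(0,0)$ be the remainder.

Then $\mu P=\mu$. Every level is reachable from zero and has positive stationary mass, so $P$ is irreducible. Also, $P(0,1)\ge(1-\mathbb EZ^2)\mu(1)$ is bounded below uniformly in $L$.

To bound the maximal correlation, we may assume $f(0)=0$. Let $\tilde f=\sqrt\mu f$ on $\{1,\dots,L\}$, extended by zero elsewhere. For $j\ge1$,
$$\sqrt{\mu(j)}\,Pf(j)=\mathbb E[Z\tilde f(j+\xi)].$$
Minkowski's inequality gives $\sum_{j\ge1}\mu(j)Pf(j)^2\le(\mathbb EZ)^2\|f\|_2^2$. Since $\mu(|f|)^2\le\tau\|f\|_2^2$, we also have
$$\mu(0)Pf(0)^2\le\frac{\tau}{1-\tau}\|f\|_2^2,\qquad\mathrm{Var}_\mu(f)\ge(1-\tau)\|f\|_2^2.$$
The squared maximal correlation is thus at most $\{(\mathbb EZ)^2+\tau/(1-\tau)\}/(1-\tau)$. Fix $\tau$, independently of $L$, so that this is at most $\lambda^2$.

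Let the integer $J\ge1$ bound the finite values of $|\xi|$, and let $U=\{L-J+1,\dots,L\}$. Let $W$ be either $\{1,\dots,L\}$ or $\{1,\dots,L\}\setminus U$. On $W$, define $K$ by the same moves as $P$, with $\xi$ drawn from the tilted law $\tilde{\mathbb E}[\cdot]=\mathbb E[\varrho_*\,\cdot]$. Off $W$, let $K=P$. Then $\Gamma^{-1}P\le K\le\Gamma P$.

**Part IV: mass at the top.** Let $\beta\in(\beta^*,1)$. Since $\Phi(\beta)>1$, we can arrange (9) with $\tilde{\mathbb E}e^{\beta\delta\xi}>1$. Put $f(j)=e^{\beta\delta j}-1$. For $1\le j\le L-J$,
$$Kf(j)-f(j)\ge e^{\beta\delta j}\big(\tilde{\mathbb E}e^{\beta\delta\xi}-1\big)\ge c.$$
At zero, $Kf(0)-f(0)\ge P(0,1)f(1)\ge c$. On $U$, $Kf-f\ge-e^{\beta\delta L}$. Since $\nu(Kf-f)=0$, we get $c\{1-\nu(U)\}\le e^{\beta\delta L}\nu(U)$. Hence
$$\nu(U)\ge ce^{-\beta\delta L},\qquad\mu(U)\asymp e^{-\delta L}.\tag{10}$$
Apply this construction with some $\beta'\in(\beta^*,\beta)$ in place of $\beta$. Hölder's inequality gives
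$$[\nu]_{1/(1-\beta)}\ge\frac{\nu(U)}{\mu(U)^\beta}\ge ce^{(\beta-\beta')\delta L},$$
which proves the second claim. ∎

## C. Proof of the Upper Bounds in Theorems 6.1–6.3

Part I collects stability bounds and Part II analyzes one fold. Part III proves the rates, and Part IV proves efficiency.

Fix $x,z$, and write $K=K_x$, $r=r_z$ and $\eta=\eta_{xz}$. If $x=G$, take any $\beta\in(0,\beta^*)$. Otherwise take any $\beta\in(0,1)$. Let $p=1/(1-\beta)$. All norms now refer to $\mu_b$, or to the stationary law of $O$. We take $n$ large, so that $d\le n$.

**Part I: stability.** We have $[\mu_x]_p\le C$, and $[\alpha K^t]_p\le Ce^{-ct}[\alpha]_p$ for $\alpha$ of mass zero. For $x=G$, this follows from Theorem 4.2 with $P=K_0$. For $x\in\{e,0\}$, it follows by Riesz–Thorin interpolation and duality: the map $f\mapsto K^tf-\mu_x(f)$ has norm at most $\lambda^t$ on $L^2(\mu_x)$, and at most two on $L^1(\mu_x)$ and $L^\infty$. In both cases, Assumption 2 lets us change the reference measure to $\mu_b$.

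Let $w_j=\mu_bK^{j-1}$. For every fixed finite $k\ge1$, we obtain
$$[w_j]_p\le C,\qquad[w_j-\mu_x]_p\le Ce^{-cj},\qquad\|K^tr-\eta\|_k\le Ce^{-ct}.\tag{11}$$
For $k=1/\beta$, the last bound follows from $\alpha(K^tr-\eta)=\{\alpha-\alpha(1)\mu_x\}K^tr$. It extends to every $k$ because $|K^tr-\eta|\le1$.

**Part II: one fold.** For each index, $\phi[y]$ is linear in $y$ and vanishes on constants. By Assumption 1,
$$\mathbb E(\phi[y]\mid S)=0,\qquad\mathbb E(\phi[y]^2\mid S)\le C\,\mathbb E(y^2\mid S).\tag{12}$$
In particular, for fixed $g$ and $y$, the values of $g(S)\phi[y]$ at different tuples are uncorrelated.

Fix $y$ with values in $[0,1]$ and a state $s$. Let $n_s=n_0\mu_b(s)$. We claim that
$$
\hat{\mathcal K}[y](s)-\mathcal K[y](s)=\frac1{n_s}\sum_{\text{fold}}\mathbf 1\{S=s\}\phi[y]+\Delta(s),\qquad
\mathbb E|\Delta(s)|\le C\min(1,n_s^{-1}).\tag{13}
$$

Let $\hat u$ list, for each $(a,m)$, the count of the cell $(s,a,m)$ and the sum of $y$ over that cell, all divided by $n_s$. Its dimension is at most $2/\epsilon^2$. Let $u=\mathbb E\hat u$. Functions of two tuples at lag $j\ge1$ have correlation at most $\lambda^{j-1}$ in absolute value, so $\mathbb E|\hat u-u|^2\le C/n_s$.

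By (1), $\mathcal K[y](s)=\Psi(u)$ for a rational function $\Psi$ that is homogeneous of degree zero. Its denominators are count coordinates or sums of them, and each count coordinate of $u$ is at least $\epsilon^2$. On the ball $|\hat u-u|\le\epsilon^2/2$, the estimate equals $\Psi(\hat u)$, and $\Psi$ has bounded first and second derivatives.

Homogeneity gives $\nabla\Psi(u)\cdot u=0$. Differentiating the ratios in (1) shows that $\nabla\Psi(u)\cdot\hat u$ is the linear term in (13). Taylor's theorem now gives $|\Delta(s)|\le C|\hat u-u|^2$ on the ball. Outside it, $|\Delta(s)|\le1+C|\hat u-u|\le C|\hat u-u|^2$ as well. Finally, $\phi[y]$ is bounded, so $\mathbb E|\Delta(s)|\le C$. This proves (13).

For a distribution $w$, Hölder's inequality gives
$$\sum_sw(s)\,n_s^{-\beta}\le[w]_p\,(d/n_0)^\beta.\tag{14}$$
Suppose $[w]_p\le C$. By (12) and (13),
$$\mathbb E\big|\hat{\mathcal K}[y](s)-\mathcal K[y](s)\big|\le C\min(1,n_s^{-1/2}).\tag{15}$$
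If $\beta\le1/2$, the right side is at most $Cn_s^{-\beta}$, and (14) applies. If $\beta>1/2$, apply (14) to the remainder in (13). The weighted linear term then has variance at most $C[w]_2^2/n_0\le C/n_0$. In either case,
$$\mathbb E\big|w(\hat{\mathcal K}[y]-\mathcal K[y])\big|\le C\{n_0^{-1/2}+(d/n_0)^\beta\}.\tag{16}$$

**Part III: rates.** The operator $f\mapsto K_b^Hf-\mu_b(f)$ has squared Hilbert–Schmidt norm at most $d\lambda^{2H}$. This is the chi-square divergence of the law of two states $H$ steps apart from the product of their marginals. By the Markov property, the joint law of the folds is therefore within total variation distance $(H+1)\sqrt d\,\lambda^H$ of the product of their laws. This distance decays faster than every power of $n$, so we may treat the folds as independent.

For $0\le j\le H$, let
$$V_j=K^{H-j}r,\qquad\hat V_j=\hat K^{(j+1)}\cdots\hat K^{(H)}\hat r^{(H+1)}.$$
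Both take values in $[0,1]$. Let $D_j=(\hat K^{(j)}-K)\hat V_j$ for $1\le j\le H$, and $D_{H+1}=\hat r^{(H+1)}-r$. Telescoping gives
$$\hat V_i-V_i=\sum_{j=i+1}^{H+1}K^{j-i-1}D_j,\tag{17}$$
$$\hat\eta^\circ-\eta=\{\mu_b(V_0)-\eta\}+(\hat\mu^{(0)}-\mu_b)(\hat V_0)+\sum_{j=1}^{H+1}w_j(D_j).\tag{18}$$

The first term in (18) is $O(e^{-cH})$ by (11). The second has mean absolute value at most $Cn_0^{-1/2}\,\mathbb E\|\hat V_0-\eta\|_2$. Since $\hat V_j$ is independent of fold $j$, (16) applies conditionally to each remaining term. The same argument covers every cyclic relabeling. Hence
$$\mathbb E|\hat\eta-\eta|\le C(\log n)^4\{n^{-1/2}+(d/n)^\beta\}.$$

Letting $\beta\uparrow\beta^*$ or $\beta\uparrow1$ proves the upper bounds in Theorem 6.1. When $\beta^*=0$, boundedness of $\hat X$ suffices. The estimators $1/2-\hat\eta_{00}$ and $\hat\eta_{e0}-1/2$ give the upper bound $1/2+o(1)$ in Theorem 6.3.

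**Part IV: efficiency.** Suppose $\beta>1/2$, and define $k$ by $1/p+1/k=1/2$. By (12) and Hölder's inequality,
$$\|g(S)\phi[y]\|_2\le C\|g\|_p\|y\|_k.\tag{19}$$
Together with (11), this gives $\|I_{xz}\|_2\le C$. Proposition 4.1 then yields $\sigma_X^2\le C$ for $\lambda<\lambda_r$.

Under the conditions for (4), we can choose $\beta$ with $(1-\kappa)\beta>1/2$. Using (17), (15) and (14) with exponent $1/2$, we find
$$\mathbb E\|\hat V_i-V_i\|_1\le CH\sqrt{d/n_0}\le n^{-c}.$$
Since $|\hat V_i-V_i|\le1$, we also have $\mathbb E\|\hat V_i-V_i\|_k\le n^{-c}$ with a smaller $c$. The first two terms in (18) are thus $O(n^{-1/2-c})$ in $L^1$.

Expand each $w_j(D_j)$ by (13). By (14), the remainder is $O((d/n_0)^\beta)=O(n^{-1/2-c})$ in $L^1$. By (19), replacing $\hat V_j$ with $V_j$ in the linear term also costs $O(n^{-1/2-c})$. There are only $O(\log^2n)$ such errors.

Across the cyclic relabelings, each fold occupies each position once. Hence, up to $o(n^{-1/2})$ in $L^1$, the error $\hat\eta-\eta$ is the average over all retained tuples of
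$$I_H=\sum_{j=1}^H\frac{w_j}{\mu_b}(S)\,\phi_x[V_j(S')-\eta]+\frac{w_{H+1}}{\mu_b}(S)\,\phi_z[R].$$
By (11) and (19),
$$\|I_H-I_{xz}\|_2\le C\sum_{j=1}^He^{-cj}e^{-c(H-j)}+Ce^{-cH}\to0.$$
The values of $I_H-I_{xz}$ at different tuples are centered and uncorrelated, so replacing $I_H$ with $I_{xz}$ costs $o(n^{-1/2})$.

The remainder of this expansion has a bounded second moment under both the product law and the true law of the folds. Its mean absolute value therefore changes by at most a constant times the square root of their total variation distance, which is negligible. Restoring the $O(H^2)$ discarded tuples also costs $o(n^{-1/2})$. All bounds are uniform over $\mathcal P_d$, and taking differences proves (4). Finally, (4) and $\sigma_X^2\le C$ give $\mathcal R(X)=O(n^{-1/2})$. ∎

## D. Proof of the Lower Bounds in Theorems 6.1–6.3

Part I turns the ladder into an MMDP. Parts II and III prove the efficiency and impossibility bounds. Parts IV and V give the two terms of the minimax rate.

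We use Le Cam's inequality. For two laws $Q_0,Q_1$, numbers $x_0,x_1$ and any estimator $\tilde X$,
$$\tfrac12\sum_{h=0,1}\mathbb E_{Q_h}|\tilde X-x_h|\ge\tfrac12|x_1-x_0|\{1-\mathrm{TV}(Q_0,Q_1)\}.\tag{20}$$

**Part I: the MMDP.** Take the ladder from Appendix B, with binary actions and mediators. Let $\pi_b=1/2$, let $\pi_e$ always choose action one, and let $\pi_0$ always choose action zero. Set
$$p_m(1|j,0)=\frac1{1+\Gamma},\qquad p_m(1|j,1)=\frac\Gamma{1+\Gamma}.$$
If $j\in W$ and $A=0$, draw $\xi$ from its conditional law given $M$ and make the corresponding move. Otherwise, draw the next level from $P(j,\cdot)$, independently of $M$.

Both actions then have transition matrix $P$, while $K_G=K$. Assumptions 1–3 hold with $\omega_e=\omega_0=1$. In all the models below, the reward is drawn from a law that depends only on the current state. Hence $\mathrm{ATE}=\mathrm{IDE}=\mathrm{IME}=0$ and $\mathrm{DDE}=-\mathrm{DME}$, and it suffices to treat DME.

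If desired, all transition probabilities can be made positive by redrawing the next level from $\mu$ with a small probability. This preserves $\mu$, does not increase the maximal correlation, and changes $\nu$ by an arbitrarily small amount.

**Part II: the efficiency bound.** If $\lambda>\lambda_r$, then $\beta^*<1/2$. Use the ladder of Theorem 4.2(2) with $\beta=1/2$ and $L=d-1$, and let the rewards be independent fair bits. All the functions $V_{xz}$ vanish, so
$$I_{\mathrm{DME}}=\{\omega_G(S)-1\}\,\mathbf 1\{A=0\}\,(2R-1).$$
Thus $\sigma^2_{\mathrm{DME}}=([\nu]_2^2-1)/2\ge e^{cd}$ for large $d$.

**Part III: impossibility.** Let $\lambda>\lambda_c$. By (5), enlarging $Z_c$ slightly and then rounding gives a pair satisfying (9), with $\xi$ finite and $\tilde{\mathbb E}\xi>0$. Take $L=d-1$ and $W=\{1,\dots,L\}$.

An excursion of $K$ from zero is a random walk with bounded steps and positive drift, stopped on leaving $\{1,\dots,L\}$. For $\ell\ge1$, Hoeffding's inequality bounds its expected number of visits to $\{1,\dots,\ell\}$ by
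$$\sum_{t\ge0}\tilde\Pr(\xi_1+\dots+\xi_t\le\ell)\le C\ell.$$
A walk with positive drift has a positive probability of never going below its starting point. Since $P(0,1)\ge c$, the excursion leaves through the top with probability at least $c$, after at least $L/J$ steps. Its expected length is therefore at least $cL$. The cycle formula for stationary distributions gives
$$\nu\{0,\dots,\ell\}\le C\ell/L.$$

Take $\ell=\lceil\delta^{-1}\log(nd)\rceil$, so that $\mu\{j>\ell\}\le1/(nd)$. If $\ell\ge L$, the claimed bound is trivial. Otherwise, compare the rewards $R=0$ and $R=\mathbf 1\{S>\ell\}$. The two data laws are within total variation distance $1/d$. The two values of DME differ by
$$\nu\{j>\ell\}-\mu\{j>\ell\}\ge1-C\ell/L-1/d.$$
Inequality (20) proves the lower bound in Theorem 6.3.

**Part IV: dependence on the number of states.** Fix $\beta\in(\beta^*,1)$ and an integer $k\ge1$. Use the ladder satisfying (10), with $W=\{1,\dots,L\}\setminus U$. Let $D=\lfloor\delta d/(4\log n)\rfloor$, and let $L>J$ be the smallest integer with
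$$n\mu(U)\le D^{k/(k+1)}/8.$$
Under (2), both $D$ and $L$ tend to infinity, $\log D/\log n\to\kappa$, and eventually $L+1\le2\delta^{-1}\log n$. By (10),
$$\nu(U)\ge c\,\big(D^{k/(k+1)}/n\big)^\beta.\tag{21}$$

Enlarge the state to $(j,i,v)$, with a label $i\in\{1,\dots,D\}$ and a bit $v$. There are $2D(L+1)\le d$ states. The reward is $v$. Given the state, action and mediator, the three new coordinates are independent. The level moves as in Part I, and the new label is uniform. The new bit is fair except in the case described next.

At a state $s=(j,i,v)$ with $j\in U$, replace the mediator law by
$$p_m(1|s,0)=u_i\in\Big[\frac12,\frac\Gamma{1+\Gamma}\Big],\qquad p_m(1|s,1)=\frac12.$$
With $\gamma=1/(4+4\Gamma)$, let the new bit under action zero satisfy
$$\Pr(v'=1\mid s,0,m)=\frac12+\frac{\gamma(2m-1)}{p_m(m|s,0)}\in\Big[\frac14,\frac34\Big].$$
Consequently,
$$\Pr(m,v'\mid s,0)=\tfrac12p_m(m|s,0)+\gamma(2m-1)(2v'-1).\tag{22}$$

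Summing over $m$ shows that the new bit is still fair. Under either action, the next state thus has law $P(j,\cdot)$ times a uniform law. Adding these independent coordinates does not increase the maximal correlation, so the model belongs to $\mathcal P_d$. Under $G_0$, the level follows $K$ and the label is uniform and independent of the level. Therefore
$$\mathrm{DME}=\frac{\nu(U)}D\sum_{i=1}^D\psi(u_i),\qquad\psi(u)=\frac\gamma2\Big(\frac1u-\frac1{1-u}\Big).$$

The functions $1,u,\dots,u^k,\psi(u)$ are linearly independent on the allowed interval. Hence some finitely supported signed measure annihilates $1,u,\dots,u^k$ but not $\psi$. Its normalized positive and negative parts are distributions $\Pi_0,\Pi_1$ with the same first $k$ moments and with
$$g:=|\Pi_1(\psi)-\Pi_0(\psi)|>0.$$
Draw the $u_i$ independently from $\Pi_h$, and let $Q_h$ be the resulting marginal law of the data.

By (22), a tuple whose current state has level in $U$ and label $i$ contributes a likelihood factor that is affine in $u_i$. All other factors are free of the parameters. Thus $Q_0$ and $Q_1$ agree on every data set in which no label occurs in more than $k$ such tuples.

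Let $N_U$ count the tuples with current level in $U$. Markov's inequality gives $N_U\le D^{k/(k+1)}/2$ with probability at least $3/4$. The labels are independent of the level process. On this event, the conditional probability that some $k+1$ of these tuples share a label is at most $N_U^{k+1}D^{-k}\le1/4$. Hence $\mathrm{TV}(Q_0,Q_1)\le1/2$.

Under prior $h$, DME has mean $x_h=\nu(U)\Pi_h(\psi)$ and standard deviation at most $C\nu(U)/\sqrt D$. Combining (20), (21) and the triangle inequality,
$$\mathcal R(\mathrm{DME})\ge\nu(U)\Big(\frac g4-\frac C{\sqrt D}\Big)\ge n^{-\beta\{1-\kappa k/(k+1)\}-o(1)}.$$
Letting $k\to\infty$ and $\beta\downarrow\beta^*$ gives $\mathcal R(\mathrm{DME})\ge n^{-(1-\kappa)\beta^*-o(1)}$.

**Part V: the parametric term.** Let the state be the bit $v$ alone. In both states, use the mechanism (22) with one common parameter $u$. Under every policy the states are independent fair bits, and $\mathrm{DME}=\psi(u)$.

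Compare $u=1/2$ with $u=1/2+c_0n^{-1/2}$. The probabilities in (22) are affine in $u$ and bounded away from zero, so the Kullback–Leibler divergence between the data laws is at most $Cc_0^2$. Since $\psi'(1/2)\ne0$, Pinsker's inequality and (20) give $\mathcal R(\mathrm{DME})\ge cn^{-1/2}$ for small $c_0$. Together with Appendix C, this completes the proofs of Theorems 6.1–6.3. ∎
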